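# One-step Local Estimation below the Quasi-Likelihood Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Chen proved that one Newton step on the local quasi-likelihood has the bias and variance of the fully iterated estimator. We apply the same step to adjusted responses, which keeps the bias and can lower the variance. Suppose that the law of the response, discrete or continuous, belongs to an unknown regular family indexed by its mean, and that the regression function has smoothness $s$ and is not flat near the point of interest. If the family has smoothness $\gamma>\max(s,1)$, the inverse Fisher information replaces the conditional variance in the limit law. With two or more covariates $\gamma>1$ suffices, at interior points with nonzero gradient and for rate-optimal bandwidths. For $s>1$, and locally around a nonconstant linear predictor, we find the exact minimax constants for one-sided error probabilities. They exhibit two thresholds. With one covariate, the quasi-likelihood variance is optimal if $\gamma<s$ and the inverse information is optimal if $\gamma>s$. If only a smooth variance function and $r$ bounded moments are assumed, the corresponding change occurs at $r=4$.

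*Keywords and phrases.* Adaptive estimation, control variates, local polynomial fitting, minimax constant, one-step estimation, quasi-likelihood.

## 1 Introduction

Local quasi-likelihood (Fan, Heckman and Wand, 1995) extends local polynomial fitting to counts, proportions and other responses whose variance depends on the mean. Theorem 1 of Fan and Chen (1999) shows that a single Newton step from a good initial value gives the limit law of the full maximizer. Later work treats varying coefficients (Cai, Fan and Li, 2000), reduces the bias with a parametric guide (Fan, Wu and Feng, 2009), and gives uniform expansions (Kong, Linton and Xia, 2010). For quasi-likelihood, the limiting variance remains proportional to $\tau^2=\mathrm{var}(Y|X=x)$. Local likelihood with the true family replaces $\tau^2$ by the inverse Fisher information $1/I$ (Aerts and Claeskens, 1997), which can be much smaller. We ask when an explicit one-step estimator can do the same without knowing the family.

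The closest results concern additive errors. Linton and Xiao (2007) adapt to an error density of unknown form. The outrigger estimator of Young, Shah and Samworth (2026) lets that density depend on the covariate. It takes a smooth, consistent estimator of the conditional score as input, solves a nonlinear equation, and attains the information for a shift of the errors. It is minimax in mean squared error up to a factor, which is at most 1.69 for smoothness at most one. These results do not cover discrete responses. Nor do they use the information carried by changes of spread and shape with the mean.

Our estimator covers both cases and needs no score estimator. Theorem 1 gives its limit law, and includes the limit laws of Fan and Chen as the case of no adjustment. Theorem 2 shows that it attains $1/I$ in an unknown smooth regular family, provided the regression function is not locally flat. Theorem 3 shows that a variant needs little smoothness of the family when there are several covariates and the gradient is nonzero. Theorem 4 gives exact local minimax constants. It also shows that extra assumptions of the kind we make are necessary for a uniform improvement.

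Several ingredients are borrowed. A second, wider window is the central idea of Young, Shah and Samworth (2026). Reaching efficiency through a growing list of trigonometric or other moments goes back to Beran (1974), Feuerverger and McDunnough (1981) and Newey (1988). The variance (4.1) below is that of quadratic estimating equations (Crowder, 1987; Godambe and Thompson, 1989). Local estimation from specified moment conditions is studied by Carroll, Ruppert and Welsh (1998) and Bravo (2023). In our main application the moment conditions are unknown and must be learned.

Section 2 defines the estimator and Section 3 gives its asymptotic distribution. Section 4 treats specific models, and Section 5 makes the minimax comparison. Section 6 concludes. Conditions and proofs are in the Appendix.

## 2 One-step estimation with adjusted responses

### 2.1 The model

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on a box $\mathcal X\subset\mathbb R^d$. Put $m(z)=E(Y|X=z)$ and $\eta=g\circ m$ for a known link $g$. The quasi-likelihood model is

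$$\mathrm{var}(Y|X=z)=\sigma^2V\{m(z)\},\tag{2.1}$$

with $V$ known and $\sigma^2$ unknown. Unless (2.1) is explicitly assumed, $V$ is only a working variance function.

Let $\pi(u)$ be the vector of monomials $u^\nu$ with $|\nu|\le p$, and let $p<s\le p+1$. Near the point of interest $x$ we assume

$$\eta(z)=\beta_0^T\pi(z-x)+R(z),\qquad |R(z)|\le L|z-x|^s.\tag{2.2}$$

For a bandwidth $h$, write $H=\mathrm{diag}(h^{|\nu|})$, $N=nh^d$ and $\delta=h^s+N^{-1/2}$. The Hölder class of order $\gamma$ is denoted by $C^\gamma$.

### 2.2 One-step local quasi-likelihood

Let $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$, and let $K$ be a kernel. Put

$$\ell(\beta)=\sum_iQ[g^{-1}\{\beta^T\pi(X_i-x)\},Y_i]\,K\{(X_i-x)/h\}.$$

The estimator of Fan and Chen is

$$\widehat\beta_{OS}=\widehat\beta_0-\ell''(\widehat\beta_0)^{-1}\ell'(\widehat\beta_0),\tag{2.3}$$

where the initial value satisfies

$$H(\widehat\beta_0-\beta_0)=O_P(\delta).\tag{2.4}$$

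If $g\in C^{p+2}$, one may take the Taylor coefficients of $g$ composed with the local least-squares polynomial. We use this choice in Sections 4 and 5.

### 2.3 Adjusting the responses

Put

$$\lambda=\log\min(1/h,N),\qquad B=\{z\in\mathcal X:|z-x|_\infty\le\lambda h\}.$$

Choose functions $T=(T_1,\dots,T_J)^T$ of the response, with $J\le2\lambda$. Let $D_j$ be the rate at which the expectation of $T_j(Y)$ changes with the mean of $Y$, and put $U=T(Y)-DY$. Section 4 specifies $D$, and an explicit estimator $\widehat D$, for each model.

To first order, the expectation of $U$ does not react to the mean. Its regression function is therefore smoother at $x$ than $m$, and can be fitted on the wide window $B$. The residuals of that fit serve as control variates. Using the observations with $X_i\in B$, proceed as follows.

1. Compute $\widehat U_i=T(Y_i)-\widehat DY_i$.
2. From their sample covariances compute $\widehat c=(\widehat\Sigma_{UU}+\lambda^{-1}\mathrm{Id})^{-1}\widehat\Sigma_{UY}$.
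3. Fit a polynomial of degree $p+1$ in $X_i$ to $\widehat c^T\widehat U_i$ by least squares. Subtract the $i$th residual from $Y_i$, and call the result $Y_i^*$.
4. Apply (2.3) with $Y_i^*$ in place of $Y_i$. Call the result $\widehat\beta_A$.

Since $\ell'$ and $\ell''$ are affine in the responses, the last step makes sense for any real $Y_i^*$. Estimators are set to zero on the events, of vanishing probability, where they are undefined.

## 3 Asymptotic properties

Let $S=\int_{\mathcal D}K\pi\pi^T$ and $S^*=\int_{\mathcal D}K^2\pi\pi^T$, where $\mathcal D=\{u\in\mathrm{supp}\,K:x+hu\in\mathcal X\}$. Define the bias

$$b_n=S^{-1}\int_{\mathcal D}K(u)\pi(u)R(x+hu)\,du.$$

Let $c_n$ minimize $\mathrm{var}(Y-c^TU|X=x)+|c|^2/\lambda$, and put

$$\omega_n=\mathrm{var}(Y-c_n^TU|X=x)\le\mathrm{var}(Y|X=x).$$

Conditions (1)–(4) of the Appendix are multivariate forms of those of Fan and Chen. Conditions (5)–(7) concern the moments of $T(Y)$, the accuracy of $\widehat D$ and the smoothness of $E(U|X)$. The point $x$ and the conditional law of $Y$ may depend on $n$. The theorem thus holds uniformly over classes on which the conditions hold uniformly.

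**Theorem 1.** Assume Conditions (1)–(7) and (2.4), with $x\to x_0$, $m(x)\to\mu_0$ and $\omega_n\to\omega$. Then

$$\sqrt N\left\{H(\widehat\beta_A-\beta_0)-b_n+o_P(h^s)\right\}\to \mathcal N\left(0,\ \frac{g'(\mu_0)^2\,\omega}{f(x_0)}\,S^{-1}S^*S^{-1}\right).\tag{3.1}$$

The sample variance of $Y_i-\widehat c^T\widehat U_i$ over $X_i\in B$ is a consistent estimator of $\omega$.

If $J=0$, then $\widehat\beta_A=\widehat\beta_{OS}$ and $\omega=\tau^2$. Conditions (6) and (7) are then void, and (5) follows from (2.1). With $d=1$, $s=p+1$ and $\eta^{(p+1)}$ continuous, (3.1) becomes the interior and boundary limit laws of Fan and Chen. The adjustment changes only the factor $\omega$.

## 4 Applications to specific models

Here the law of $(X,Y)$ and the point $x$ are fixed, and $x$ may lie on the boundary. The model assumptions are needed only near $x$.

### 4.1 Known variance function

*Model Q.* Assume (2.1) with $V\in C^{p+2}$. Let some conditional moment of order greater than four be bounded, and let the third and fourth conditional moments be Hölder continuous at $x$.

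Take $J=1$, $T_1(y)=y^2$ and $\widehat D=2\bar Y+\widehat\tau^2V'(\bar Y)/V(\bar Y)$. Here $\bar Y$ and $\widehat\tau^2$ are the sample mean and variance over $B$. Write $\mu_3,\mu_4$ for the central moments of $Y$ given $X=x$. With $v_1=\sigma^2V'(\mu_0)$ and $0/0=0$, put

$$\omega_Q=\tau^2-\frac{(\mu_3-v_1\tau^2)^2}{\mu_4-\tau^4-2v_1\mu_3+v_1^2\tau^2}.\tag{4.1}$$

### 4.2 Unknown family

Call a family $\{P_\mu\}$, indexed by an open interval containing $\mu_0$, *regular* if $P_\mu$ has mean $\mu$, a moment of order greater than two is bounded, and the root density $\sqrt{p_\mu}$ is continuously differentiable in $L^2$. The dominating measure is arbitrary. Let $I=4\|\partial_\mu\sqrt{p_\mu}\|^2$, evaluated at $\mu_0$.

*Model F.* Given $X=z$, let $Y$ have law $P_{m(z)}$ for an unknown regular family. Assume, for some $\gamma>1$ and $C$, that

$$\mu\mapsto\int e^{ity}\,dP_\mu(y)\quad\text{has $C^\gamma$ norm at most }C(1+|t|)^C\text{ for all }t.\tag{4.2}$$

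Assume that $\eta$ is Hölder continuous with some positive exponent, and that it is not flat: its oscillation on $\{z\in\mathcal X:|z-x|_\infty\le a\}$ is at least $a^C$ for all small $a$. This holds if $\eta$ is smooth and some derivative of positive order is nonzero at $x$.

Enumerate the positive rationals as $t_1,t_2,\dots$ with $t_k\le k$. Let $T$ consist of $\cos(t_ky)$ and $\sin(t_ky)$ for $k\le\lambda$.

We estimate $D$ by grouping, in the manner of Wald (1940). Cut $\{z\in\mathcal X:|z-x|_\infty\le e^{-\sqrt\lambda}\}$ into $\lceil e^{\lambda/(4d)}\rceil^d$ congruent cells by dividing each side equally. Let $+$ and $-$ denote the cells with the largest and the smallest average response, and set

$$\widehat D=(\bar T_+-\bar T_-)/(\bar Y_+-\bar Y_-).\tag{4.3}$$

*Model A.* Let $Y=m(X)+e$, where $e$ given $X=x$ has a density with finite Fisher information $I$ for location. Let $z\mapsto E\{\exp(ite)|X=z\}$ have $C^\gamma$ norm at most $C(1+|t|)^C$. Use the same $T$, and let $\widehat D$ be the average of the derivative $T'(Y_i)$ over $B$.

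**Theorem 2.** Assume Conditions (1)–(4) and $g\in C^{p+2}$. The conclusions of Theorem 1 hold

(a) in Model Q, with $\omega=\omega_Q$;

(b) in Model F with $\gamma>\max(s,1)$, with $\omega=1/I$;

(c) in Model A with $\gamma>s$, with $\omega=1/I$.

In (a), $\omega<\tau^2$ unless $\mu_3=v_1\tau^2$, the relation satisfied by exponential families. In (b) and (c), $\omega<\tau^2$ unless the score is affine in $y$. Part (c) gives the variance of the outrigger estimator by an explicit formula.

Two examples illustrate (b). Let $P_\mu$ be an equal mixture of a point mass at zero and a Poisson law with mean $2\mu$. Then $\tau^2=\mu+\mu^2$ and $I=1/\mu-2/(e^{2\mu}+1)$, so at $\mu=5$ the variance factor falls from $30$ to about $5.002$. For $P_\mu=\mathcal N(\mu,\mu^2)$, adapting to a shift of the errors gains nothing, while $1/I=\tau^2/3$.

### 4.3 Rough families and several covariates

In Model F, $E(U|X)$ is constant on the level sets of $m$. When $d\ge2$, averaging along these sets can take the place of smoothness.

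Set aside $\lfloor n/\lambda\rfloor$ observations, and let $\widetilde m$ be their least-squares polynomial of degree $p$ on $B$. Cut $B$ into the slabs $\{l\le\sqrt N\,\widetilde m<l+1\}$, $l\in\mathbb Z$. Compute the estimator from the other observations, replacing the polynomial fit in step 3 by averages within slabs. Call the result $\widehat\beta_S$.

**Theorem 3.** Assume Conditions (1)–(4), $g\in C^{p+2}$, and Model F with any $\gamma>1$. Let $d\ge2$, $s>1$ and $h\asymp n^{-1/(2s+d)}$, and let $x$ be an interior point with $\nabla\eta(x)\ne0$. Then $\widehat\beta_S$ satisfies (3.1) with $\omega=1/I$.

## 5 Comparisons with the local quasi-likelihood method

A smaller variance at each fixed law need not be a uniform gain (Brown, Low and Zhao, 1997). We therefore compare worst cases.

Let $x$ be interior, $s>1$, and $g,V$ infinitely differentiable. Fix a nonconstant affine function $\eta_0$ and a number $0<\varepsilon_0<(s-1)/(2s+d)$. Let $\mathcal H_n$ consist of the functions $\eta_0+\phi$ such that

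* the supremum norm and the Lipschitz constant of $\phi$ are at most $n^{-\varepsilon_0}$;
* $\phi$ has an expansion (2.2) with constant $L$ and coefficients bounded by one.

We define two classes of laws with $\eta\in\mathcal H_n$. Each surrounds a centre that has $\eta=\eta_0$ and satisfies Condition (1), and $\tau^2$, $\omega_Q$ and $I$ refer to that centre. The design density is fixed. Outside a fixed small neighbourhood of $x$, the conditional law is that of the centre. Each moment bound below is a constant strictly larger than the supremum of that moment at the centre.

*The class $\mathcal Q_n(r)$, $r>2$.* The centre satisfies Model Q, and its conditional law at $x$ has at least three support points. Members satisfy (2.1) with the same $\sigma^2V$. Their conditional laws obey a bound on the $r$th absolute moment, and lie within $n^{-\varepsilon_0}$ of those of the centre in total variation.

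*The class $\mathcal F_n(\gamma)$, $\gamma>1$.* The centre comes from a regular family $P_\mu$ that is infinitely differentiable in the norm $\int(1+|y|)\,d|\cdot|$. Members have conditional laws $\widetilde P_{m(z)}$, where $\widetilde P_\mu$ has mean $\mu$ and obeys a bound on the third absolute moment. In total variation, $\mu\mapsto\widetilde P_\mu-P_\mu$ has supremum at most $n^{-\varepsilon_0}$ and $C^\gamma$ norm at most one.

We use the kernel of Sacks and Ylvisaker (1978). Let $q$ minimize $\frac12\int(|q(u)|-|u|^s)_+^2du-q(0)$ over polynomials of degree at most $p$. Put $K=(1-|u|^s/|q|)_+$ and $K^*=qK$. For $s=2$ this is the Epanechnikov kernel, up to scale.

Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Given $\omega$, define

$$h=\left\{\frac{z_\alpha^2\,g'(\mu_0)^2\,\omega}{nL^2f(x)\int K^{*2}}\right\}^{1/(2s+d)},\qquad \rho_n=Lq(0)h^s.\tag{5.1}$$

Following Huber (1968), define the risk of an estimator $\widetilde\eta$ over a class by

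$$\mathcal R_n(\widetilde\eta)=\sup\max\left[P\{\widetilde\eta-\eta(x)\ge\rho_n\},\ P\{\widetilde\eta-\eta(x)\le-\rho_n\}\right].$$

**Theorem 4.** In each row of the table, the infimum of $\mathcal R_n$ over all estimators tends to $\alpha$. The first coordinate of the listed estimator, with the above kernel and bandwidth, has $\mathcal R_n\to\alpha$.

| Class | Range | $\omega$ | Estimator |
|---|---|---|---|
| $\mathcal Q_n(r)$ | $2<r<4$ | $\tau^2$ | $\widehat\beta_{OS}$ |
| $\mathcal Q_n(r)$ | $r>4$ | $\omega_Q$ | $\widehat\beta_A$ |
| $\mathcal F_n(\gamma)$ | $d=1$, $1<\gamma<s$ | $\tau^2$ | $\widehat\beta_{OS}$ |
| $\mathcal F_n(\gamma)$ | $d=1$, $\gamma>s$ | $1/I$ | $\widehat\beta_A$ |
| $\mathcal F_n(\gamma)$ | $d\ge2$, $\gamma>1$ | $1/I$ | $\widehat\beta_S$ |

Because $\alpha$ is arbitrary, no estimator can shorten $\rho_n$ by a constant factor and keep the same risk. Crossing either threshold multiplies the minimax error by $(\omega/\tau^2)^{s/(2s+d)}$. In the last two rows, the lower bound holds even if the family is known.

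In Gaussian models, the exact optimality of linear procedures for one-sided criteria is known; see Donoho (1994) and Armstrong and Kolesár (2018). We use their two-point argument. The work here lies in identifying and attaining $\omega$.

## 6 Concluding remarks

Under the assumptions above, the one-step formula reaches the information bound once the responses are adjusted. With one covariate and a rough family, or with a variance function and fewer than four moments, the original estimator is already locally minimax.

We have not settled the boundary cases $r=4$ and, for $d=1$, $\gamma=s$. Bandwidths are nonrandom throughout, and (5.1) involves unknown quantities. The choice of $\lambda$ serves the asymptotic theory, and we make no claim about performance in small samples.

## Appendix: Proofs of Theorems 1–4

The letters $C$ and $\varepsilon\le1$ denote positive constants not depending on $n$. A sequence is *moderate* if it is $O_P(\lambda^k)$ for some $k$, and *negligible* if it is $O_P(\lambda^{-k})$ for every $k$. For quantities indexed by the components of $T$, these words refer to the maximum over the indices. Since $h$ and $1/N$ are at most $e^{-\lambda}$, all positive powers of $\lambda h$ and $1/N$ are negligible.

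Write $T_0(y)=y$ and $M(z)=E(U|X=z)$. The conditions are as follows.

1. The box $\mathcal X$ and the density $f$ are fixed, $x\to x_0$, and $f$ is positive and continuous at $x_0$ relative to $\mathcal X$. Also $m(x)\to\mu_0$. Near $\mu_0$, $g''$ and $V'$ are continuous, $g'\ne0$ and $V>0$.
2. On a fixed neighbourhood of $x_0$, (2.2) holds with $|\beta_0|\le C$, and $E(|Y|^{2+\varepsilon}|X=z)\le C$.
3. $K$ is bounded with bounded support, $\mathcal D$ is the same for all large $n$, and $S$ is nonsingular.
4. $h\to0$ and $N\to\infty$.
5. For $0\le j,k\le J$, $\sup_{z\in B}E(|T_j|^{2+\varepsilon}|X=z)$ is moderate. The oscillations of $E(T_j|X=z)$ and $E(T_jT_k|X=z)$ on $B$ are negligible.
6. If $J\ge1$, the nonrandom vector $D$ is moderate and $\widehat D-D$ is negligible.
7. If $J\ge1$, the uniform distance on $B$ to the polynomials of degree $p+1$, divided by $h^s$, is moderate for $m$ and negligible for the $M_j$.

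Fan and Chen do not list $g''$ among their conditions, but it enters $\ell''$.

### Proof of Theorem 1

Vectors are indexed by the $n_B$ observations in $B$, and functions of $z$ are identified with their values at these points. Put $u_i=(X_i-x)/h$. For large $n$, $B$ contains all points with $K(u_i)\neq0$. A *weight vector* has entries $k_i=K(u_i)a_n(X_i)$, where the nonrandom functions $a_n$ are uniformly bounded on the kernel window.

*Step 1: the projection.* Let $\Pi$ be the least-squares projection used in step 3 of Section 2.3. We claim that, for every weight vector,

$$|\Pi k|^2=o_P(N),\tag{A.1}$$

and that

$$h^{-s}|(\mathrm{Id}-\Pi)m|_\infty\text{ is moderate},\qquad h^{-s}|(\mathrm{Id}-\Pi)M_j|_\infty\text{ is negligible}.\tag{A.2}$$

The box $(B-x)/(\lambda h)$ lies in $[-1,1]^d$ and contains a unit cube. Hence, with probability tending to one, $n_B\asymp N\lambda^d$ and the empirical Gram matrix of the rescaled monomials has eigenvalues bounded away from zero. On this event all entries of $\Pi$ are at most $C/n_B$ in absolute value. Therefore

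$$|\Pi k|^2=k^T\Pi k\le C\Big(\sum|k_i|\Big)^2\big/n_B=O_P(N/\lambda^d).$$

Also, $\mathrm{Id}-\Pi$ is bounded in the maximum norm and annihilates polynomials of degree $p+1$. Thus Condition (7) gives (A.2).

From here on we use only (A.1), (A.2), and the fact that $\Pi$ is an orthogonal projection determined by the design.

*Step 2: the coefficients.* The von Bahr–Esseen inequality states that $E|\sum Z_i|^t\le2\sum E|Z_i|^t$ for independent centred variables and $1\le t\le2$. Apply it given the design, with $t=1+\varepsilon/2$, and take a union bound over $j,k$. By Condition (5), the averages of $T_j$ and $T_jT_k$ over $B$ differ negligibly from their expectations given $X=x$.

By Condition (6), the same holds for $\widehat\Sigma_{UU}$ and $\widehat\Sigma_{UY}$. The sample and population ridge matrices have inverses of norm at most $\lambda$. Hence $c_n$ is moderate and $\widehat c-c_n$ is negligible. This proves the last assertion of the theorem.

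Put $e_i=Y_i-m(X_i)$, $\xi_i=U_i-M(X_i)$ and $e_i^*=e_i-c_n^T\xi_i$. Uniformly on $B$, the conditional variance of $e_i^*$ is $\omega_n+o(1)$, and its conditional moment of order $2+\varepsilon$ is moderate. In particular, $c_n^T\xi_i=e_i-e_i^*$ has bounded conditional variance.

*Step 3: the adjusted responses.* We show that, for every weight vector,

$$\frac1N\sum k_i\{Y_i^*-m(X_i)-e_i^*\}=o_P(\delta),\qquad \frac1N\sum|k_i|\,|Y_i^*-m(X_i)|=O_P(1).\tag{A.3}$$

Write $\widehat c^T\widehat U_i=c_n^T\xi_i+\zeta_i+F(X_i)$, where

$$\zeta_i=(\widehat c-c_n)^T\xi_i-\widehat c^T(\widehat D-D)e_i,\qquad F=\widehat c^TM-\widehat c^T(\widehat D-D)m.$$

Then

$$Y^*-m-e^*=\Pi(c_n^T\xi)-(\mathrm{Id}-\Pi)\zeta-(\mathrm{Id}-\Pi)F.$$

By (A.2), the last term is $o_P(h^s)$ in the maximum norm.

Suppose that, given the design, a vector $y$ has independent centred entries with variances at most $v$. If $\Pi'$ is $\Pi$ or $\mathrm{Id}-\Pi$, the conditional second moments of $k^T\Pi'y$ and $(\Pi'y)_i$ are at most $v|\Pi'k|^2$ and $v$ respectively. With (A.1), the first bound gives $N^{-1}k^T\Pi(c_n^T\xi)=o_P(N^{-1/2})$.

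The vector $\zeta$ is a combination, with negligible coefficients, of $J+1$ such vectors with moderate $v$. As $|k|^2=O_P(N)$, it also contributes $o_P(N^{-1/2})$. This proves the first part of (A.3). The bound on $(\Pi'y)_i$, applied to the same vectors, proves the second.

*Step 4: the Newton step.* This step follows Fan and Chen. Put $w=(g^{-1})'/(V\circ g^{-1})$, $\theta_0=g(\mu_0)$ and $A=w(\theta_0)/g'(\mu_0)$. In the parameter $\vartheta=H\beta$, the normalized score is

$$\Psi(\vartheta)=\frac1N\sum\{Y_i^*-g^{-1}(\theta_i)\}\,w(\theta_i)K(u_i)\pi(u_i),\qquad\theta_i=\vartheta^T\pi(u_i).$$

Let $\vartheta_0=H\beta_0$. On any shrinking ball about $\vartheta_0$, we have $\theta_i\to\theta_0$ uniformly over the kernel window. The coefficient of $K\pi\pi^T$ in the $i$th term of $\Psi'$ is therefore

$$\{Y_i^*-m(X_i)\}\{w'(\theta_0)+o(1)\}-A+o(1).$$

By (A.3), and because $N^{-1}\sum k_ie_i^*=O_P(N^{-1/2})$, uniformly on that ball

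$$\Psi'(\vartheta)=-Af(x_0)S+o_P(1).\tag{A.4}$$

At $\vartheta_0$, the mean value theorem gives $\{m(X_i)-g^{-1}(\theta_i)\}w(\theta_i)=\{A+o(1)\}R(X_i)$. The kernel average of these terms has mean $Af(x_0)Sb_n+o(h^s)$ and standard deviation $O(h^sN^{-1/2})$. Using (A.3) again,

$$\Psi(\vartheta_0)=Af(x_0)Sb_n+Z_n+o_P(\delta),\qquad Z_n=\frac1N\sum w(\theta_i)K(u_i)\pi(u_i)e_i^*.$$

The covariance matrix of $\sqrt NZ_n$ tends to $w(\theta_0)^2f(x_0)\omega S^*$. Its Lyapunov sum is a moderate multiple of $N^{-\varepsilon/2}$, so it is asymptotically normal.

Finally, expand $\Psi(H\widehat\beta_0)$ about $\vartheta_0$ with integral remainder. Then (2.4) and (A.4) give

$$H(\widehat\beta_A-\beta_0)=\{Af(x_0)S\}^{-1}\Psi(\vartheta_0)+o_P(\delta),$$

which proves (3.1). ∎

### Proof of Theorem 2

The bounds in the first four steps depend only on the constants in the hypotheses, and do not use differentiability of root densities. They therefore apply also to the sequences of laws in Theorem 4.

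*Step 1: the initial value.* Since $g\in C^{p+2}$, (2.2) gives

$$m(z)=P(z)+O(|z-x|^s),\qquad P(z)=a_0^T\pi(z-x),\quad |a_0|\le C.\tag{A.5}$$

A mean and variance calculation shows that the local least-squares coefficients satisfy $H(\widehat a-a_0)=O_P(\delta)$. Let $\Lambda(a)$ be the vector of Taylor coefficients of $g\{a^T\pi(u)\}$ at zero, up to degree $p$. This map is locally Lipschitz, $\Lambda(Ha)=H\Lambda(a)$, and $\Lambda(a_0)=\beta_0$. Hence $\widehat\beta_0=\Lambda(\widehat a)$ satisfies (2.4).

*Step 2: Condition (5).* In Model Q it is immediate. In Models F and A, the oscillation of $E(e^{itY}|X=z)$ on $B$ is at most $C(1+|t|)^C(\lambda h)^\varepsilon$. This handles the trigonometric functions and their products. For products involving $T_0$, use

$$\left|ye^{ity}-\frac{e^{i(t+b)y}-e^{ity}}{ib}\right|\le by^2,\qquad\left|y^2-\frac{2(1-\cos by)}{b^2}\right|\le Cb^\varepsilon|y|^{2+\varepsilon},$$

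with $b$ a sufficiently small positive power of $\lambda h$.

*Step 3: Condition (7).* For $m$ it follows from (A.5). Let $G$ have $C^\gamma$ norm at most $A$, where $\gamma>\max(s,1)$, and suppose that $G'\{m(x)\}=0$. Between $m(z)$ and $P(z)$ we have $|G'|\le CA|z-x|^\varepsilon$. Hence

$$|G\{m(z)\}-G\{P(z)\}|\le CA|z-x|^{s+\varepsilon}.$$

Moreover, $G\circ P$ is within $CA|z-x|^{\min(\gamma,p+2)}$ of a polynomial of degree $p+1$. If $A$ is moderate, $G\circ m$ thus meets the requirement on $M_j$ in Condition (7).

In Model Q, apply this to $G(\mu)=\mu^2+\sigma^2V(\mu)-D\mu$, with $D=2m(x)+\sigma^2V'\{m(x)\}$.

In Model F, apply it to $G_j(\mu)=\int T_j\,dP_\mu-D_j\mu$, where $D_j$ is the derivative of $\int T_j\,dP_\mu$ at $m(x)$. By (4.2), the $D_j$ and the norms of the $G_j$ are moderate.

In Model A, take $D=E\{T'(Y)|X=x\}$ and write $\chi_t(z)=E\{\exp(ite)|X=z\}$. In complex notation, the component of $M$ with frequency $t$ is

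$$\{e^{itm(z)}\chi_t(x)-D_tm(z)\}+e^{itm(z)}\{\chi_t(z)-\chi_t(x)\}.$$

The first term has the form $G\circ m$ just treated. In the second, the first factor is a polynomial up to $O(|z-x|^s)$. The other factor is a polynomial vanishing at $x$, up to $O(|z-x|^{\min(\gamma,p+2)})$. Their product is a polynomial of degree $p+1$ up to $O(|z-x|^{\min(\gamma,s+1)})$, and all constants are moderate.

*Step 4: Condition (6).* In Models Q and A, it follows from the first paragraph of Step 2 in the proof of Theorem 1, which does not involve $\widehat D$.

Consider (4.3). There are at most $Ce^{\lambda/4}$ cells. Since $n\ge e^\lambda$, each has expected count at least $C^{-1}e^{3\lambda/4-d\sqrt\lambda}$. By Chebyshev's inequality, all counts exceed $e^{\lambda/2}$ with probability tending to one.

On that event, consider the deviations of the cell averages of $T_0,\dots,T_J$ from their means given the design. The sum of their squares has conditional expectation $O(\lambda e^{-\lambda/4})$. So they are uniformly $O_P(\lambda^{1/2}e^{-\lambda/8})$. Also, $m$ varies by $O(e^{-\varepsilon\lambda})$ within a cell.

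Let $\Omega$ be the oscillation of $m$ on the union of the cells. The assumptions on $\eta$ give $e^{-C\sqrt\lambda}\le\Omega\le Ce^{-\varepsilon\sqrt\lambda}$ for large $n$. Both errors above are therefore negligible multiples of $\Omega$, and $\bar Y_+-\bar Y_-=\Omega\{1+o_P(1)\}$.

Since $G_j'\{m(x)\}=0$, the oscillation of $M_j=G_j\circ m$ on the same set is at most a moderate multiple of $\Omega^{\min(\gamma,2)}$. Hence

$$\widehat D-D=(\bar U_+-\bar U_-)/(\bar Y_+-\bar Y_-)$$

is negligible. This step used only $\gamma>1$.

*Step 5: the variance.* For each fixed $c$ with finitely many nonzero entries, and all large $n$,

$$\omega_n\le\mathrm{var}(Y-c^TU|X=x)+|c|^2/\lambda.\tag{A.6}$$

For a fixed law it follows that $\omega_n\to\inf_c\mathrm{var}(Y-c^TU|X=x)$. In Model Q, the centred version of $U$ at $x$ is $(Y-\mu_0)^2-\tau^2-v_1(Y-\mu_0)$. This gives (4.1).

In Model A, let $P_\mu$ be the location family of the error law at $x$. It is regular because its information is finite. In both Models F and A, let $\dot l$ be the score at $\mu_0$, and work in $L^2(P_{\mu_0})$.

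For a function $t$ with $\int t^2dP_\mu$ locally bounded, the derivative of $\int t\,dP_\mu$ at $\mu_0$ is $E(t\dot l)$. Indeed, the difference quotient of $\sqrt{p_\mu}$ converges strongly in $L^2$, while $t(\sqrt{p_\mu}+\sqrt{p_{\mu_0}})$ converges weakly. Thus

$$E\dot l=0,\qquad E(Y\dot l)=1,\qquad E(T_j\dot l)=D_j,\qquad E\dot l^2=I.$$

The span of $1,T_1,T_2,\dots$ is dense, by the uniqueness theorem for Fourier transforms. The map $t\mapsto t-E(t\dot l)Y$ is a bounded projection onto $\dot l^\perp$. Hence the span of $1,U_1,U_2,\dots$ is dense in $\dot l^\perp$. The infimum is the squared distance from $Y$ to $\dot l^\perp$, which is $\{E(Y\dot l)\}^2/I=1/I$. ∎

### Proof of Theorem 3

Condition on the observations set aside. Removing them changes $N$ by a factor tending to one. Conditions (5) and (6), and the limit of $\omega_n$, were obtained above for every $\gamma>1$. It remains to prove (A.1) and (A.2) when $\Pi$ averages within slabs. Note that $N^{-1/2}\asymp h^s=o(h)$.

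In the coordinates $(z-x)/(\lambda h)$, the coefficients of $\widetilde m-P$ are $O_P\{(\lambda h)^s+(N\lambda^{d-1})^{-1/2}\}$. Hence, uniformly on $B$,

$$\widetilde m-m=O_P\{(\lambda h)^s\},\qquad\nabla\widetilde m=v+o_P(1),$$

where $v=\lim\nabla m(x)\ne0$. The oscillation of $m$ on every slab is thus $O_P\{(\lambda h)^s\}$. On the interval spanned by $m(B)$, $|G_j'|$ is at most a moderate multiple of $(\lambda h)^{\min(\gamma-1,1)}$, which is negligible. This proves (A.2).

Let $B_0$ be a ball of radius $Ch$ about $x$ that contains the kernel window. Work on an event, of probability tending to one, on which $\nabla\widetilde m=v+o(1)$. Along lines parallel to $v$, the slope of $\widetilde m$ lies between $|v|/2$ and $2|v|$. Each slab therefore meets $B_0$ in volume $O(h^{d-1}N^{-1/2})$.

If a slab meets $B_0$, its levels are within $O(h)$ of $\widetilde m(x)$. Consider the cylinder centred at $x$ with axis $v$, half-length $\lambda h/2$ and radius $\lambda h/2$. It lies in $B$, and on it $\widetilde m(z)-\widetilde m(x)=v^T(z-x)+o(\lambda h)$. Every segment of the cylinder parallel to $v$ and of full length thus crosses the whole slab. The slab then has volume at least $C^{-1}(\lambda h)^{d-1}N^{-1/2}$.

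Consequently $p_l=P(X\in B_0\,|\,X\in\text{slab }l)\le C\lambda^{1-d}$ for all $l$. Let slab $l$ contain $n_l$ design points, of which $n_{0l}$ lie in $B_0$. Then $|\Pi k|^2\le C\sum_l n_{0l}^2/n_l$, summing over occupied slabs.

Given $n_l$, the count $n_{0l}$ is binomial, so $E(n_{0l}^2/n_l\,|\,n_l)\le p_l(n_lp_l+1)$. There are $O(\lambda h\sqrt N)$ slabs, and $E\sum n_lp_l=O(N)$. Hence $|\Pi k|^2=O_P(N\lambda^{1-d})$. This is (A.1), because $d\ge2$. ∎

### Proof of Theorem 4

*The kernel.* Since $p<s$, the functional defining $q$ is finite. It is also convex, differentiable and coercive. We have $K^*=\mathrm{sign}(q)(|q|-|u|^s)_+$, and stationarity says that $\int K^*P=P(0)$ for every polynomial $P$ of degree at most $p$. Taking $P=q$ gives

$$q(0)=\int K^{*2}+\int|K^*|\,|u|^s>0.\tag{A.7}$$

The kernel $K$ is continuous, nonnegative and compactly supported, with $K(0)=1$. So $S$ is nonsingular, and the stationarity equations show that $K^*$ is the first coordinate of $S^{-1}K\pi$. Also, $K^*$ is Lipschitz and $|K^*-q|\le|u|^s$.

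*Upper bounds.* Take any sequence of laws from the class.

In $\mathcal Q_n(r)$ with $r>4$, Hölder's inequality shows that the first four conditional moments differ from those of the centre by $O(n^{-\varepsilon})$. Thus Condition (5) holds, and $D$ converges to its value at the centre. For $r<4$ we use $J=0$, and Condition (5) follows from (2.1).

In $\mathcal F_n(\gamma)$, (4.2) and the assumptions on $\eta$ hold uniformly. Each function $\int T_j\,d(\widetilde P_\mu-P_\mu)$ is bounded in $C^\gamma$ and tends to zero uniformly. Its derivative therefore tends to zero, and $D_j$ converges to its value at the centre.

The preceding proofs thus apply to the listed estimators. By (A.6), $\limsup\omega_n$ is at most the $\omega$ of the table. Pass to a subsequence on which $\omega_n$ converges. The first coordinate of $b_n$ is at most $Lh^s\int|K^*||u|^s$ in absolute value. By (5.1), the asymptotic standard deviation is at most $Lh^s\int K^{*2}/z_\alpha$. Now (A.7) gives $\limsup\mathcal R_n\le\alpha$.

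*Reduction of the lower bounds.* We use the following result of Oosterhoff and van Zwet (1979). Let $p_\pm$ be densities depending on $n$. Suppose that $n\int(\sqrt{p_+}-\sqrt{p_-})^2\to\kappa^2$, and that the same expression, integrated over $\{|p_+-p_-|\ge\epsilon p_-\}$, tends to zero for each $\epsilon>0$. Then the log-likelihood ratio of $n$ observations tends to $\mathcal N(-2\kappa^2,4\kappa^2)$ under $p_-$. By the Neyman–Pearson lemma, the smallest sum of the two error probabilities of a test then tends to $2\Phi(-\kappa)$.

Put

$$\eta_\pm(z)=\eta_0(z)\pm Lh^sK^*\{(z-x)/h\},\qquad m_\pm=g^{-1}\circ\eta_\pm,\qquad m_0=g^{-1}\circ\eta_0.$$

For large $n$ we have $\eta_\pm\in\mathcal H_n$, and $\eta_\pm(x)=\eta_0(x)\pm\rho_n$. Comparing an estimator with $\eta_0(x)$ gives a test whose error probabilities sum to at most $2\mathcal R_n$.

We shall construct conditional laws with means $m_\pm$ that agree outside the kernel window. Uniformly inside it, their densities will satisfy

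$$\int(\sqrt{p_{+,z}}-\sqrt{p_{-,z}})^2=\tfrac14\,\mathcal J\,\{m_+(z)-m_-(z)\}^2+o(h^{2s})\tag{A.8}$$

for a constant $\mathcal J$. By (5.1), $\kappa^2=\mathcal J\omega z_\alpha^2$. So it suffices to obtain $\mathcal J=1/\omega$, or values arbitrarily close to it, and to check the second hypothesis of the quoted result.

One case recurs. Suppose the two laws have densities $1+a_\pm$ relative to the centre, with $\sup|a_\pm|\to0$. Then the second hypothesis is automatic, and the left side of (A.8) is $\{\frac14+o(1)\}E(a_+-a_-)^2$.

*The last two rows.* Use the laws $P_{m_\pm(z)}$. Regularity gives (A.8) with $\mathcal J=I$. The sets $\{|p_{+,z}-p_{-,z}|\ge\epsilon p_{-,z}\}$ have $P_{\mu_0}$-probability tending uniformly to zero. The derivative of $\sqrt{p_\mu}$ at $\mu_0$ vanishes almost everywhere on $\{p_{\mu_0}=0\}$. The integral of its square over these sets therefore tends to zero, which gives the second hypothesis.

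*The first two rows.* Let $P^z$ be the conditional law of the centre, and $E_z$ the corresponding expectation. Put $W(y)=(y,y^2)^T$. Its covariance matrix $\Gamma$ under $P^x$ is nonsingular.

Let $\psi_z$ be $W1\{|y|\le\log n\}$ minus its mean under $P^z$, and put $\Gamma_z=E_z(W\psi_z^T)$. Both $\Gamma_z$ and $E_z(\psi_z\psi_z^T)$ tend to $\Gamma$ uniformly on the kernel window.

Let $\Delta_\pm(z)$ be the change in the mean of $W$ that (2.1) requires when $m_0$ is replaced by $m_\pm$. Then $\Delta_\pm=O(h^s)$ and

$$\Delta_+-\Delta_-=(m_+-m_-)(1,D)^T+o(h^s),\qquad D=2\mu_0+v_1.$$

For $r>4$, use the laws $(1+\psi_z^T\Gamma_z^{-1}\Delta_\pm)P^z$. They have exactly the required means and variances. Their densities relative to $P^z$ are $1+O(h^s\log^2n)$, so they belong to $\mathcal Q_n(r)$. They satisfy (A.8) with $\mathcal J=(1,D)\Gamma^{-1}(1,D)^T$, and

$$1/\mathcal J=\min\{a^T\Gamma a:a_1+Da_2=1\}=\min_c\mathrm{var}\{Y-c(Y^2-DY)\,|\,X=x\}=\omega_Q.$$

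For $2<r<4$, we hide part of the variance in a remote atom, in the manner of Bahadur and Savage (1956). Let $y_n=h^{-b}$ with $s/2<b<s/(r-2)$, and put $D'=\Gamma_{12}/\Gamma_{11}$. Let $y_n^2\,\nu_+(z)$ and $y_n^2\,\nu_-(z)$ be the positive and negative parts of $(D-D')\{m_+(z)-m_-(z)\}$. With $\delta_{y_n}$ the unit mass at $y_n$, use the laws

$$(1+\psi_z^T\Gamma_z^{-1}t_\pm)P^z+\nu_\pm(\delta_{y_n}-P^z),\qquad t_\pm=\Delta_\pm-\nu_\pm\{W(y_n)-E_zW\}.$$

For large $n$ these are probability measures with exactly the required means and variances. They belong to $\mathcal Q_n(r)$, because $t_\pm=O(h^s)$ and $\nu_\pm y_n^r=O(h^{s-b(r-2)})\to0$.

Since $N\nu_\pm=O(h^{2b-s})\to0$, deleting the terms $\nu_\pm(\delta_{y_n}-P^z)$ changes the law of the sample by $o(1)$ in total variation. For what remains,

$$t_+-t_-=(m_+-m_-)(1,D')^T+o(h^s).$$

Hence (A.8) holds with $\mathcal J=(1,D')\Gamma^{-1}(1,D')^T=1/\tau^2$.

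*The third row.* Choose an infinitely differentiable, compactly supported $\widetilde K$ with $K\le\widetilde K\le1$ and with $q\widetilde K$ close to $K^*$ in $L^2$. Use $q\widetilde K$ in place of $K^*$ in the definition of $\eta_\pm$. The values $\eta_\pm(x)$ do not change. Since $|q\widetilde K-q|\le|u|^s$, we still have $\eta_\pm\in\mathcal H_n$.

Let $\psi(y)$ be $y$ clipped at a large fixed level, and define

$$F(\mu,\nu)=\left\{1+(\mu-\nu)\frac{\psi-\int\psi\,dP_\nu}{\mathrm{cov}_\nu(Y,\psi)}\right\}P_\nu.$$

For $\mu$ and $\nu$ near $\mu_0$, this is a probability measure with mean $\mu$. It is infinitely differentiable in total variation, and $F(\mu,\mu)=P_\mu$.

As $1<\gamma<s$, the $C^\gamma$ norm of $m_\pm-m_0$ is $O(h^{s-\gamma})\to0$. Since $d=1$ and $m_0'(x)\neq0$, the functions $m_\pm$ are invertible near $x$. The maps $\Theta_\pm=m_0\circ m_\pm^{-1}$ tend to the identity in $C^\gamma$ and differ from it uniformly by $O(h^s)$. They equal the identity outside an interval of length $O(h)$.

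The families $\widetilde P^\pm_\mu=F\{\mu,\Theta_\pm(\mu)\}$ therefore meet the requirements of $\mathcal F_n(\gamma)$ for large $n$. They give the conditional laws $F\{m_\pm(z),m_0(z)\}$, whose densities relative to the centre tend uniformly to one. Thus (A.8) holds with

$$\mathcal J=\mathrm{var}_{\mu_0}(\psi)/\mathrm{cov}_{\mu_0}(Y,\psi)^2,$$

and now $\kappa^2=\mathcal J\tau^2z_\alpha^2\int(q\widetilde K)^2/\int K^{*2}$. Let the clipping level tend to infinity, so that $\mathcal J\to1/\tau^2$, and let $q\widetilde K\to K^*$ in $L^2$. Then $\kappa\to z_\alpha$, which completes the proof. ∎
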